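\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Sharp Variance Bounds for Design-Based Two-Way Clustering\\ with Unknown Sampling Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In design-based two-way clustering, the plug-in variance estimator can be too small, and its usual repair can double the variance. This paper determines how far both facts can be improved when clusters are sampled independently at fixed but unknown rates and treatment probabilities are products of cluster effects. The worst-case coverage of the plug-in interval has a closed form, which is zero once the two cluster sampling rates sum to one. Under two-way assignment, no continuous homogeneous function of the standard variance estimators improves on the usual repair. A correction built from within-cluster products of treatment effects does: it is asymptotically conservative, and exact under constant effects. On Gaussian populations that realize every interior value of its inputs, no conservative variance estimator and no valid confidence interval improves on the underlying bound.
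\end{abstract}

\section{Introduction}

\citet{yap2023} showed that the two-way variance estimator of \citet{cgm}, henceforth CGM, can understate the design-based variance of a difference in means. He offered two responses. One is to assume that treatment effects are positively correlated within clusters. The other is to use CGM2, the sum of the two one-way estimators \citep{ddg2018}, which can be twice the true variance even when effects are constant. This paper asks how badly CGM can fail, and how small a valid repair can be. It works with the sampling and assignment mechanisms in Sections 2.1 and 2.2 of \citet{yap2023}, with fixed parameters, rather than with every design that meets his independence assumption. As is common in empirical work, the researcher knows neither the sampling rates nor the population size.

The first two results concern existing estimators. When the two kinds of clusters are sampled at rates $q_G,q_H<1$, the ratio of the CGM estimand to the true variance has infimum
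\[
\frac{1-q_G-q_H}{(1-q_G)(1-q_H)},
\]
whatever the assignment mechanism. At the rates of $1/4$ in Yap's counterexample, whose simulated coverage is 94.0\%, no population can push the limiting coverage of a 95\% interval below 93.5\%. At rates of $1/2$, coverage can be arbitrarily close to zero. Moreover, when assignment is clustered on both dimensions, CGM2 is the smallest conservative estimator among continuous homogeneous functions of the four standard variance estimators.

The main results show that the researcher nonetheless need not choose between an assumption and CGM2. Under one-way clustering, the sample does not reveal what fraction of clusters was drawn \citep{aaiw}. Under two-way clustering, it can bound that fraction from below: effects can be strongly negatively correlated within $G$ clusters only if a large share of the $H$ clusters was sampled. Maximizing the variance over the rates that these correlations allow gives a closed-form bound. CGM needs no upward correction unless the correlations on \emph{both} dimensions are negative, and it can be \emph{reduced} when exactly one is negative. The bound yields an estimator that uses no design parameter, is conservative, and is exact under constant effects. A matching lower bound, on a family of Gaussian populations, applies to all variance estimators and all confidence intervals.

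The closest later work is by \citet{xuyap}, who shrink CGM2 using covariates, and \citet{yap2026}, who characterizes conservative quadratic estimators under general dependence. The latter proposes truncating the eigenvalues of the CGM weight matrix, which can only increase CGM. When the joint observation probabilities are known, tighter bounds follow from inverse probability weighting of pairs \citep{as,hms,kr}; see also \citet{tian} for two-sided experiments and \citet{jcr} for crossed surveys. The estimator here borrows that weighting for the assignment, but cannot use it for the sampling, whose probabilities are unknown. Two other ingredients are classical: the variance decomposition for crossed samples \citep{ohlsson}, and the observation that negative correlation limits how far an exchangeable family can be extended \citep{aldous}. To my knowledge, the worst-case coverage, the bound for unknown rates, and the two optimality results are new.

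\section{Setting}

Consider a sequence of finite populations indexed by $k$, an index that is usually suppressed. Unit $i=1,\dots,n$ belongs to cluster $g_i$ on dimension $G$ and cluster $h_i$ on dimension $H$. The intersection of two clusters is called a cell. Potential outcomes $y_i(0),y_i(1)$ are fixed, and the estimand is $\tau=n^{-1}\sum_i(y_i(1)-y_i(0))$. Write
\[
u_i(w):=y_i(w)-\frac1n\sum_j y_j(w),\qquad t_i:=u_i(1)-u_i(0),
\]
so $t_i$ is the demeaned treatment effect.

\subsection{Sampling and Assignment}

Let $R_i$ and $W_i$ be the sampling and treatment indicators.

\begin{assumption}\label{a:design}
$R_i=S_{g_i}S_{h_i}Z_i$ and $W_i=1\{e_i<A_{g_i}B_{h_i}\}$, where all of the variables $S_g,S_h,Z_i,A_g,B_h,e_i$ are independent. The variables $S_g,S_h,Z_i$ are Bernoulli with rates $r=(q_G,q_H,p)\in(0,1]^3$, and $e_i\sim U[0,1]$. The $A_g$ and $B_h$ are copies of $[0,1]$-valued variables $A$ and $B$ with $\mu:=E[A]E[B]\in(0,1)$. None of these distributions depends on $k$.
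\end{assumption}

Write $\pi:=q_Gq_Hp$. The laws of $A$ and $B$ are called the assignment mechanism. Assumption \ref{a:design} covers two-way sampling, two-way assignment, and sampling and assignment on different dimensions. Assignment is independent across units when $A$ and $B$ are constant.

\subsection{Data and Pairs of Units}

The data are the values of $W_i$ and $Y_i=y_i(W_i)$ for the sampled units, in random order, together with the partitions of those units into $G$ and $H$ clusters. They do not include $r$, $n$, or anything about unsampled clusters.

An ordered pair of distinct units has type $G$ if the units share only their $G$ cluster, type $H$ if they share only their $H$ cluster, and type $M$ if they share a cell. A type is \emph{mixed} if $P(W_i\ne W_j)>0$ for pairs of that type. Since treatments are nonnegatively correlated, all four patterns of $(W_i,W_j)$ then have positive probability. The probability of the pattern $(1,0)$ is at least $\mu(1-E[B])$ for type $G$ and at least $\mu(1-E[A])$ for type $H$. Hence at least one of these two types is always mixed.

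\section{Least Squares Estimator and Variance}

Let $N$ be the sample size and $N_w$ the number of sampled units with $W_i=w$. The least squares estimator $\hat\tau$ is the difference between the sample means of the two arms, and $\hat U_i$ is $Y_i$ minus the sample mean of its arm. With $U_i:=u_i(W_i)$, define
\[
\eta_i:=\frac{R_i}{\pi}\Big(\frac{W_i}{\mu}-\frac{1-W_i}{1-\mu}\Big)U_i,\qquad
\hat\eta_i:=nR_i\Big(\frac{W_i}{N_1}-\frac{1-W_i}{N_0}\Big)\hat U_i,\qquad
v:=\Var\Big(\frac1n\sum_i\eta_i\Big).
\]
Then $E[\eta_i]=t_i$. All variances below are on the scale of $\hat\tau$.

\subsection{Large Sample Properties}\label{s:large}

Let $C\in\{G,H,M,E\}$ denote the partition into $G$ clusters, $H$ clusters, cells, or single units. Summing over the parts $c$ of $C$, put
\[
\hat V_C:=\frac1{n^2}\sum_{c}\Big(\sum_{i\in c}\hat\eta_i\Big)^2,\qquad
V_C:=\frac1{n^2}\sum_{c}E\Big[\Big(\sum_{i\in c}\eta_i\Big)^2\Big],\qquad
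T_C:=\frac1{n^2}\sum_{c}\Big(\sum_{i\in c}t_i\Big)^2 .
\]
The $\hat V_C$, in which $n$ cancels, are the three one-way cluster estimators and the heteroskedasticity-robust estimator. Further, $\hat V_{CGM}:=\hat V_G+\hat V_H-\hat V_M$ and $\hat V_{CGM2}:=\hat V_G+\hat V_H$, and likewise without hats. Units that share no cluster are independent, which gives the identity in Corollary 1 of \citet{yap2023}:
\begin{equation}\label{e:bias}
V_{CGM}-v=T_G+T_H-T_M .
\end{equation}
Since $T_M\le V_M$, it follows that $V_{CGM2}\ge v$.

The $T_C$ cannot be estimated directly when $r$ is unknown. What the sample measures, for each type $C\in\{G,H,M\}$, is
\[
\theta_C:=\frac{1}{(\pi n)^2}\sum_{(i,j)\text{ of type }C}E[R_iR_j]\,t_it_j .
\]
Evaluating the expectations gives
\begin{equation}\label{e:theta}
\theta_G=\frac{T_G-T_M}{q_G},\qquad \theta_H=\frac{T_H-T_M}{q_H},\qquad \theta_M=\frac{T_M-T_E}{q_Gq_H}.
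\end{equation}
Let $P_C$ be the number of sampled pairs of type $C$, and let $\hat m_C(w,w')$ be the average of $\hat U_i\hat U_j$ over those with $(W_i,W_j)=(w,w')$. Define
\[
\hat\theta_C:=\frac{P_C}{N^2}\big(\hat m_C(1,1)-\hat m_C(1,0)-\hat m_C(0,1)+\hat m_C(0,0)\big)
\]
if all four patterns occur among these pairs, and $\hat\theta_C:=0$ otherwise.

Let $K:=\max_{i,w}|y_i(w)|$. Let $D$ be the largest cluster size and $L$ the sum of the squared cluster sizes, both taken over the two dimensions.

\begin{assumption}\label{a:reg}
$v>0$ and $\delta/v\to0$, where $\delta:=K^2D\sqrt L/n^2$.
\end{assumption}

This condition is implied by Assumption 2 of \citet{yap2023}, which requires $K=O(1)$, $D^2=o(n^2v)$ and $L=O(n^2v)$.

\begin{lemma}\label{l:large}
Under Assumptions \ref{a:design} and \ref{a:reg}, $(\hat\tau-\tau)/\sqrt v\xrightarrow{d}N(0,1)$ and $\hat V_C=V_C+o_P(v)$ for each partition $C$. If type $C$ is mixed, then $\hat\theta_C=\theta_C+o_P(v)$. Otherwise $\hat\theta_C=0$.
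\end{lemma}

Fix the assignment mechanism and a level $\alpha\in(0,1)$, and let $z:=\Phi^{-1}(1-\alpha/2)$. A statistic $\hat V$ is \emph{conservative} if $P(\hat V\ge(1-c)v)\to1$ for every $c>0$, all rates $r$, and every sequence of populations satisfying Assumption \ref{a:reg}. An interval $I$ computed from the data is \emph{valid} if $\liminf P(\tau\in I)\ge1-\alpha$ for all such rates and sequences. Both may depend on the assignment mechanism, but not on $r$. The interval based on $\hat V$ is $\hat\tau\pm z\sqrt{\hat V^+}$, where $x^{\pm}:=\max(\pm x,0)$.

\subsection{Standard Variance Estimators}\label{s:standard}

\begin{theorem}\label{t:cgm}
Fix any design satisfying Assumption \ref{a:design}.
\begin{enumerate}
\item[(a)] If $q_G,q_H<1$, every population satisfies $V_{CGM}\ge\rho v$, where $\rho:=\frac{1-q_G-q_H}{(1-q_G)(1-q_H)}$. No larger constant has this property.
\item[(b)] Over sequences satisfying Assumption \ref{a:reg}, the infimum of the limiting coverage of the CGM interval is $2\Phi(z\sqrt\rho)-1$ if $q_G+q_H<1$, and zero otherwise.
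\end{enumerate}
\end{theorem}

For a nominal 95\% interval and $q_G=q_H=0.1$, $0.25$, $0.4$ and $0.5$, the infimum is 94.9\%, 93.5\%, 85.6\% and 0. Thus CGM is nearly valid when both rates are small. It has no guarantee if every cluster on one dimension is sampled, however small the other rate is.

A natural repair is to combine the standard estimators in some other way. For instance, \citet{mnw} and \citet{ddg2025} propose, in model-based settings, using $\hat V_{MAX}:=\max(\hat V_G,\hat V_H,\hat V_{CGM})$.

\begin{theorem}\label{t:cgm2}
Suppose Assumption \ref{a:design} holds with $\Var(A)>0$ and $\Var(B)>0$. Let $F$ be continuous and homogeneous of degree one on $[0,\infty)^4$. If $F(\hat V_G,\hat V_H,\hat V_M,\hat V_E)$ is conservative, then $F(x_G,x_H,x_M,x_E)\ge x_G+x_H$ everywhere. Over all rates and all sequences satisfying Assumption \ref{a:reg}, the limiting coverage of the interval based on $\hat V_{MAX}$ has infimum $2\Phi(z/\sqrt2)-1$.
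\end{theorem}

The last number is 83.4\% at the 95\% level. The examples for both theorems, given in Appendix \ref{s:counter}, have bounded outcomes and bounded cluster sizes.

\subsection{A Variance Bound for Unknown Sampling Rates}\label{s:bound}

Theorem \ref{t:cgm2} calls for statistics beyond the standard four, and the $\hat\theta_C$ suffice.

\begin{theorem}\label{t:bound}
Under Assumption \ref{a:design}, every population satisfies
\begin{equation}\label{e:range}
\theta_G\ge-q_HV_M,\qquad\theta_H\ge-q_GV_M,\qquad\theta_M\le V_M,
\end{equation}
and $v\le V^*\le V_{CGM2}$, where $V^*:=V_{CGM}+\Delta$ and
\[
\Delta:=\begin{cases}
0&\text{if neither of $\theta_G,\theta_H$ is negative,}\\[2pt]
\theta_G\theta_H/V_M&\text{if exactly one is negative,}\\[2pt]
\theta_G\theta_H/\max(|\theta_G|,|\theta_H|,\theta_M)&\text{if both are negative.}
\end{cases}
\]
\end{theorem}

The first inequality in \eqref{e:range} shows that a negative $\theta_G$ bounds $q_H$ from below. This information about the rates is why $\Delta$ can be negative in the second case. Under independent assignment, the bound involves only the standard quantities.

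\begin{corollary}\label{c:indep}
Suppose Assumption \ref{a:design} holds with $A$ and $B$ constant. Then $\theta_G=V_G-V_M$, $\theta_H=V_H-V_M$ and $\theta_M=V_M-V_E$. Hence $v\le\max\{V_{CGM},\min(V_G,V_H)\}$. If $V_M$ lies strictly between $V_G$ and $V_H$, then $v\le V_GV_H/V_M<V_{CGM}$.
\end{corollary}

Estimating $\Delta$ needs two safeguards, because $V_M$ may be negligible relative to $v$ and because a type may not be mixed. Fix a constant $\varepsilon>0$. For $a,b\ge0$, let $f(a,b,c):=ab/\max(a,b,c)$, with $f:=0$ when $ab=0$. Let $\mathcal E$ be the event that all four treatment patterns occur among the sampled pairs of type $G$, and also among those of type $H$. Define $\hat V^*:=\hat V_{CGM}+\hat\Delta$, where
\[
\hat\Delta:=\begin{cases}
f(\hat\theta_G^-,\hat\theta_H^-,\hat\theta_M)-\varepsilon^{-1}f(\varepsilon\hat\theta_G^+,\hat\theta_H^-,\hat V_M)-\varepsilon^{-1}f(\hat\theta_G^-,\varepsilon\hat\theta_H^+,\hat V_M)&\text{on }\mathcal E,\\[2pt]
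\hat\theta_G^-+\hat\theta_H^-&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{t:est}
Under Assumptions \ref{a:design} and \ref{a:reg}, the following hold for every $\varepsilon>0$.
\begin{enumerate}
\item[(a)] $v+o_P(v)\le\hat V^*\le\hat V_{CGM2}+o_P(v)$. Hence $\hat V^*$ is conservative and its interval is valid.
\item[(b)] If treatment effects are constant, then $\hat V^*/v\pto1$.
\item[(c)] If all three types are mixed, $P(\mathcal E)\to1$, and $\varepsilon\max(\theta_G,\theta_H)\le V_M$, then $\hat V^*=V^*+o_P(v)$. If only type $M$ fails to be mixed, the same holds with $\theta_M$ replaced by zero in $V^*$.
\end{enumerate}
\end{theorem}

\subsection{A Lower Bound for All Procedures}\label{s:lower}

Call a population \emph{neutral} if $y_i(1)=\mu\zeta_i$ and $y_i(0)=-(1-\mu)\zeta_i$ for some numbers $\zeta_i$. Its treatment effects are the $\zeta_i$, and $\eta_i=R_it_i/\pi$ whichever treatment is received.

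Say that rates $r$ are \emph{compatible} with $\gamma=(\gamma_G,\gamma_H,\gamma_M,\gamma_E)\in\mathbb R^4$ if
\[
\gamma_E>0,\qquad s_r:=\gamma_M+p\gamma_E>0,\qquad\gamma_G+q_Hs_r>0,\qquad\gamma_H+q_Gs_r>0 .
\]
For such $\gamma$ and $r$, draw the $k$th population as follows. It has $k^8$ blocks that share no clusters. Each block crosses a Poisson$(k/q_G)$ number of $G$ clusters with a Poisson$(k/q_H)$ number of $H$ clusters, and each of its cells holds a Poisson$(k/p)$ number of units. All counts are independent. Given the counts, the population is neutral with $\zeta\sim N(0,\Sigma)$, where
\begin{equation}\label{e:sigma}
\begin{split}
\Sigma_{ij}:={}&\gamma_E1\{i=j\}+\frac{\gamma_M}{k}1\{\text{same cell}\}+\frac{\gamma_G}{k^2}1\{g_i=g_j\}\\
&+\frac{\gamma_H}{k^2}1\{h_i=h_j\}+\frac{|\gamma_G|+|\gamma_H|}{k^3}1\{\text{same block}\}.
\end{split}
\end{equation}
This matrix is positive definite with probability tending to one; when it is not, set $\zeta=0$. Let $P_r$ be the joint law of the population, the sampling and the assignment. The expected sample size is $\nu:=k^{11}$.

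\begin{theorem}\label{t:lower}
Fix any design satisfying Assumption \ref{a:design} with $r\ne(1,1,1)$, and any $\gamma$ compatible with $r$. Under $P_r$, the following hold for every $c\in(0,1)$.
\begin{enumerate}
\item[(a)] $\delta/v\pto0$ and $\nu(\theta_G,\theta_H,\theta_M,V_M)\pto(\gamma_G,\gamma_H,\gamma_M,\gamma_M+\gamma_E)$.
\item[(b)] Every conservative statistic $\hat V$ satisfies $P_r(\hat V\ge(1-c)V^*)\to1$.
\item[(c)] No valid interval has length at most $2z\sqrt{(1-c)V^*}$ with probability tending to one.
\end{enumerate}
\end{theorem}

Part (c) does not require the interval to be centered at $\hat\tau$. By \eqref{e:range}, the inputs of $\Delta$ always satisfy $V_M\ge\max(-\theta_G,-\theta_H,\theta_M,0)$. Every point at which this inequality is strict is a limit in part (a), for rates close enough to one. The correction therefore cannot be lowered at any such point.

On these populations, $\hat V^*/V^*\pto1$ when all three types are mixed and $\varepsilon\max(\gamma_G,\gamma_H)<\gamma_M+\gamma_E$, by Theorem \ref{t:est}(c). If only type $M$ fails to be mixed, the bound is still attained unless $\gamma_G,\gamma_H<0$ and $\gamma_M>\max(|\gamma_G|,|\gamma_H|)$.

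Theorem \ref{t:lower} has two limits of scope. Its populations satisfy Assumption \ref{a:reg}, but not the stronger regularity condition of \citet{yap2023}. It also does not say that $V^*$ is optimal at every population, since other features of a sample, such as its cluster sizes, may say more about the rates.

\section{Examples}

Table \ref{tab} compares the estimands under independent assignment. Its entries are calculated limits; finite-sample performance is not studied here. The first four populations are neutral with $\zeta_i=\pm1$, and the entries are limits as the cell size grows, so that $T_E/T_M\to0$. They follow from \eqref{e:theta}, Corollary \ref{c:indep} and Lemma \ref{l:decomp} below. The checkerboard and the stripes consist of $2\times2$ blocks of equal cells. The sign alternates along both dimensions in the checkerboard, and depends only on $g$ in the stripes. The staircase has the layout and effects of the counterexample in \citet{yap2023}.

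\begin{table}[ht]
\centering
\caption{Variance Estimands Relative to the True Variance}\label{tab}
\begin{tabular}{lcccccc}
\toprule
Population&$q_G=q_H$&$T_G:T_H:T_M$&CGM&MAX&CGM2&$V^*$\\
\midrule
Checkerboard&1/4&$0:0:4$&0.889&1.333&2.667&1.000\\
Checkerboard&1/2&$0:0:4$&0.000&2.000&4.000&1.000\\
Stripes&1/2&$8:0:4$&1.333&2.000&2.667&1.000\\
Staircase&1/4&$8:8:20$&0.982&1.193&2.386&1.014\\
Constant effects&any&all zero&1.000&1.000&2.000&1.000\\
\bottomrule
\end{tabular}
\end{table}

The bound raises CGM on the checkerboard and lowers it on the stripes, reaching the true variance in both cases. On the staircase, validity costs 1.4\% of the variance, against 139\% for CGM2. For the designs of Assumption \ref{a:design}, the correlation of treatment effects within clusters thus need not be assumed: enough of it can be estimated to correct CGM.

\appendix

\section{Counterexamples}\label{s:counter}

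The following lemma rests on the decomposition of \citet{ohlsson}, specialized to Bernoulli sampling.

\begin{lemma}\label{l:decomp}
Under Assumption \ref{a:design},
\[
v\ge(q_G^{-1}-1)T_G+(q_H^{-1}-1)T_H+(q_G^{-1}-1)(q_H^{-1}-1)T_M .
\]
In a neutral population, $v$ exceeds the right side by exactly $(1-p)T_E/\pi$.
\end{lemma}

\begin{proof}
Put $a_g=S_g/q_G-1$ and $b_h=S_h/q_H-1$. Given all $S_g$ and $S_h$, the mean of $\eta_i$ is $t_i(1+a_{g_i})(1+b_{h_i})$. The variables $a_g$, $b_h$ and $a_gb_h$ are centered and uncorrelated, so the right side is the variance of the conditional mean of $n^{-1}\sum_i\eta_i$. In a neutral population, the $\eta_i$ are conditionally independent, with expected conditional variance $(1-p)t_i^2/\pi$.
\end{proof}

Each example below consists of $k$ copies of a fixed block. A block is made of pieces, and no two pieces share a cluster. Both potential outcomes sum to zero in each piece. Hence $u_i(w)=y_i(w)$, and the contributions of the pieces to $n^2v$, $n^2V_C$ and $n^2T_C$ add. Since $n^2v$ is proportional to $k$ and $n^2\delta=O(\sqrt k)$, Assumption \ref{a:reg} holds whenever $v>0$.

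A \emph{checkerboard of amplitude $a$} is a neutral piece with $g,h\in\{1,2\}$, with $\ell$ units in each cell, and with $\zeta_i=(-1)^{g_i+h_i}a$. It contributes $(0,0,4a^2\ell^2,4a^2\ell)$ to $n^2(T_G,T_H,T_M,T_E)$.

\begin{proof}[Proof of Theorem \ref{t:cgm}]
If $q_G,q_H<1$, then \eqref{e:bias} and Lemma \ref{l:decomp} give
\[
V_{CGM}\ge v-T_M\ge\Big(1-\frac{q_Gq_H}{(1-q_G)(1-q_H)}\Big)v=\rho v .
\]
By Lemma \ref{l:large}, the limiting coverage is at least the stated value.

For sharpness, let a block have two pieces. The first is a checkerboard of amplitude one. The second has two units, each alone in both its clusters, with $y_i(1)=y_i(0)$ equal to $1$ for one unit and $-1$ for the other. This piece has $t_i=0$ and contributes a positive constant to $n^2v$. By Lemma \ref{l:decomp} and \eqref{e:bias},
\[
0<n^2v/k=4\ell^2(q_G^{-1}-1)(q_H^{-1}-1)+O(\ell),\qquad n^2(V_{CGM}-v)/k=-4\ell^2 .
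\]
The ratio $\rho_\ell:=V_{CGM}/v$ does not depend on $k$, so coverage converges to $2\Phi(z\sqrt{\rho_\ell^+})-1$. As $\ell\to\infty$, $\rho_\ell$ tends to $\rho$ if $q_G,q_H<1$, and to $-\infty$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cgm2}]
Take $r=(1,1,1)$ and a block with four pieces.
\begin{enumerate}
\item Two $G$ clusters of $\ell$ units each, with every unit alone in its $H$ cluster. Both potential outcomes equal $a_1/\ell$ in one cluster and $-a_1/\ell$ in the other. Here $\eta_i=\pm(a_1/\ell)(W_i-\mu)/(\mu(1-\mu))$, and treatments in the same cluster have covariance $\Var(A)E[B]^2>0$. The piece contributes $c_1a_1^2+O(1/\ell)$ to each of $n^2v$ and $n^2V_G$, for a constant $c_1>0$, and $O(1/\ell)$ to the other $n^2V_C$.
\item The same piece with $G$ and $H$ exchanged, and with $a_2$ in place of $a_1$.
\item A checkerboard of amplitude $a_3/\ell$. Its $\eta_i$ are nonrandom. It contributes $4a_3^2$ to $n^2V_M$, $O(1/\ell)$ to $n^2V_E$, and nothing to $v$, $V_G$ or $V_H$.
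\item One neutral cell with two units and $\zeta_i=\pm a_4$. It contributes $2a_4^2$ to $n^2V_E$, and nothing to $v$ or the other $V_C$.
\end{enumerate}
Given $x\in(0,\infty)^4$, choose $a_1,\dots,a_4$ so that
\[
\frac{n^2}{k}(V_G,V_H,V_M,V_E,v)=(x_G,x_H,x_M,x_E,x_G+x_H)+O(1/\ell).
\]
By Lemma \ref{l:large}, continuity and homogeneity, $F(\hat V_G,\hat V_H,\hat V_M,\hat V_E)/v$ has a probability limit as $k\to\infty$, which must be at least one. That limit tends to $F(x)/(x_G+x_H)$ as $\ell\to\infty$. Continuity extends the inequality to the boundary.

Finally, $\hat V_{MAX}\ge\hat V_{CGM2}/2\ge v/2+o_P(v)$ for every sequence. With $x=(1,1,1,1)$, the limit of $\hat V_{MAX}/v$ tends to $1/2$ as $\ell\to\infty$.
\end{proof}

\section{Proofs}

\subsection{Proofs for Section \ref{s:large}}

\begin{proof}[Proof of Lemma \ref{l:large}]
Call two units neighbors if they share a cluster, and count each unit as its own neighbor. Two sets of units with no neighbors between them are independent. There are at most $L$ ordered pairs of neighbors, and each unit has at most $2D$ neighbors. Counting along spanning trees, $O(LD^{j-2})$ of the $j$-tuples of units are connected, for each fixed $j\ge2$.

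Put $\beta:=\sqrt L/n$. Since $v=O(K^2\beta^2)$, Assumption \ref{a:reg} implies $D/\sqrt L\to0$. Since $L\le2Dn$, we have $\beta\le2D/\sqrt L\to0$ and $K^2\beta^3\le2\delta$. The counts for $j=2$ and $j=4$ and Chebyshev's inequality give two facts.
\begin{enumerate}
\item[(i)] An average over units of functions of $(R_i,W_i)$ bounded by $a$ is within $O_P(a\beta)$ of its mean.
\item[(ii)] Let $\psi_{ij}$ be functions of $(R_i,W_i,R_j,W_j)$ bounded by $a$. Summed over any set of neighbor pairs, $n^{-2}\sum\psi_{ij}$ is bounded by $a\beta^2$ and is within $O_P(a\delta/K^2)$ of its mean.
\end{enumerate}

Let $\bar u_w$ be the sample mean of $U_i$ in arm $w$. By (i), $N_w/E[N_w]=1+O_P(\beta)$ and $\bar u_w=O_P(K\beta)$. Hence
\[
\hat\tau-\tau=\bar u_1-\bar u_0=\frac1n\sum_i\eta_i+O_P(K\beta^2),
\]
and $K^2\beta^4\le2\beta\delta=o(v)$. The variable $\sum_i\eta_i/(n\sqrt v)$ has mean zero and variance one. Joint cumulants vanish on disconnected tuples, and $D^2\le L$. Its $j$th cumulant, for $j\ge4$, is therefore
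\[
O\big(K^jLD^{j-2}/(n^2v)^{j/2}\big)=O\big((\delta/v)^{j/2}\big)\to0 .
\]
Theorem 1 of \citet{janson} states that standardized variables converge to $N(0,1)$ if all their cumulants from some fixed order onward tend to zero. This proves asymptotic normality.

Next, $\hat U_i-U_i$ and $\hat\eta_i-\eta_i$ are $O_P(K\beta)$ uniformly over sampled units. Replacing $\hat\eta_i$ by $\eta_i$ thus changes $\hat V_C$ by $O_P(K^2\beta^3)=O_P(\delta)$. Then (ii) gives $\hat V_C=V_C+O_P(\delta)$.

If type $C$ is not mixed, the pattern $(1,0)$ never occurs, so $\hat\theta_C=0$. Suppose it is mixed. Let $\phi_{ww'}>0$ be the probability of the pattern $(w,w')$, and let $P_C(w,w')$ count the sampled pairs with that pattern. By (ii) and the independence of sampling and assignment,
\begin{equation}\label{e:count}
P_C(w,w')/\phi_{ww'}-E[P_C]=O_P(n^2\delta/K^2),\qquad P_C-E[P_C]=O_P(n^2\delta/K^2).
\end{equation}
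Consider first the event that all patterns occur. Since $\hat m_C=O(K^2)$, we may replace the factor $P_C$ in each term of $\hat\theta_C$ by $P_C(w,w')/\phi_{ww'}$, then $\hat U_i$ by $U_i$, and then $N$ by $\pi n$, each at a cost of $O_P(\delta)$. The result is
\[
\frac1{(\pi n)^2}\sum_{(i,j)\text{ of type }C}R_iR_j\frac{(-1)^{W_i+W_j}U_iU_j}{\phi_{W_iW_j}} .
\]
This has mean $\theta_C$, and is within $O_P(\delta)$ of it by (ii). On the event that some pattern is missing, $\hat\theta_C=0$ and some $P_C(w,w')$ is zero. The error is then $|\theta_C|=O(K^2E[P_C]/n^2)$, which is $O_P(\delta)$ on that event by \eqref{e:count}.
\end{proof}

\subsection{Proofs for Section \ref{s:bound}}

\begin{proof}[Proof of Theorem \ref{t:bound}]
Let $s:=T_M/(q_Gq_H)$. The total of $\eta_i$ over cell $(g,h)$ vanishes unless $S_gS_h=1$. By the Cauchy--Schwarz inequality, its squared mean is at most $q_Gq_H$ times its second moment. Hence $s\le V_M$. From \eqref{e:theta},
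\[
\theta_G+q_Hs=T_G/q_G\ge0,\qquad\theta_H+q_Gs=T_H/q_H\ge0,\qquad\theta_M\le s .
\]
This proves \eqref{e:range}, and also
\begin{equation}\label{e:s}
\max(\theta_G^-,\theta_H^-,\theta_M)\le s\le V_M .
\end{equation}
By \eqref{e:bias}, $V_{CGM}-v=q_G\theta_G+q_H\theta_H+q_Gq_Hs$, which is nonnegative when $\theta_G,\theta_H\ge0$. Otherwise $s>0$ by \eqref{e:s}, and
\[
V_{CGM}-v=\frac{(\theta_G+q_Hs)(\theta_H+q_Gs)-\theta_G\theta_H}{s}\ge-\frac{\theta_G\theta_H}{s}.
\]
Use the upper bound in \eqref{e:s} when exactly one of $\theta_G,\theta_H$ is negative, and the lower bound when both are. This gives $v\le V^*$. Finally, $\Delta\le\min(\theta_G^-,\theta_H^-)\le V_M$, so $V^*\le V_{CGM2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:indep}]
For $i\ne j$, independent assignment gives $E[\eta_i\eta_j]=E[R_iR_j]t_it_j/\pi^2$, which yields the three identities. If $\theta_G,\theta_H<0$, then $V^*\le V_{CGM}+\min(|\theta_G|,|\theta_H|)=\min(V_G,V_H)$. Otherwise $V^*\le V_{CGM}$. If the signs are opposite, then $\Delta<0$ and $V^*=(V_M+\theta_G)(V_M+\theta_H)/V_M$.
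\end{proof}

\begin{proof}[Proof of Theorem \ref{t:est}]
The function $f$ is 1-Lipschitz in each argument, so the formula used on $\mathcal E$ is Lipschitz for fixed $\varepsilon$. The event $\mathcal E$ can occur only if types $G$ and $H$ are mixed. On $\mathcal E$, Lemma \ref{l:large} therefore gives $\hat\Delta=\Delta_\varepsilon+o_P(v)$. Here $\Delta_\varepsilon$ is the same formula without hats, with $\theta_M$ replaced by zero if type $M$ is not mixed.

If $\theta_G,\theta_H\ge0$, then $\Delta_\varepsilon=0$. If $\theta_G\ge0>\theta_H$, then \eqref{e:s} gives $\Delta_\varepsilon=\theta_G\theta_H/\max(\varepsilon\theta_G,V_M)$, which lies in $[\Delta,0]$ and equals $\Delta$ when $\varepsilon\theta_G\le V_M$. The reverse case is symmetric. If both are negative, $\Delta_\varepsilon$ equals $\Delta$ when type $M$ is mixed, and $\min(\theta_G^-,\theta_H^-)$ otherwise. In every case $\Delta\le\Delta_\varepsilon\le V_M$. This proves (c), and proves (a) on $\mathcal E$.

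For the complement, \eqref{e:bias} and \eqref{e:theta} give $V_{CGM}-v=q_G\theta_G+T_H\ge-\theta_G^-$, and likewise with $G$ and $H$ exchanged. One of the two types is mixed, so $\hat\theta_G^-+\hat\theta_H^-\ge v-V_{CGM}+o_P(v)$. Off $\mathcal E$, one of these two estimates is zero, so their sum is also at most $V_M+o_P(v)$. This completes (a), where validity follows from asymptotic normality.

Under constant effects every $t_i$ is zero. Then each $\hat\theta_C$ is $o_P(v)$ and $V_{CGM}=v$, which gives (b).
\end{proof}

\subsection{Proofs for Section \ref{s:lower}}

Guarantees that hold along every sequence satisfying Assumption \ref{a:reg} extend to random populations with $\delta/v\pto0$. To see this, choose $a_k\to0$ with $P(\delta/v\le a_k)\to1$. For each $k$, among populations with $\delta/v\le a_k$, select one at which the probability in question is within $1/k$ of its infimum. The selected sequence satisfies Assumption \ref{a:reg}, so the guarantee holds uniformly over these populations. This fact is used below without further comment.

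\begin{proof}[Proof of Theorem \ref{t:lower}]
Steps 1 and 2 apply to any rates $r\ne(1,1,1)$ compatible with $\gamma$.

\medskip\noindent\emph{Step 1: the covariance matrix.}
In each block, the number of sampled clusters on either dimension is Poisson$(k)$. So is the number of units with $Z_i=1$ in each cell. Let $\mathcal T$ be the event that all these counts, and all the counts defining the population, are within a factor $1\pm k^{-1/4}$ of their means. Poisson tail bounds give $P_r(\mathcal T^c)=O(k^{10}e^{-c_0\sqrt k})$ for some $c_0>0$. On $\mathcal T$,
\[
n\sim\nu/\pi,\qquad N\sim\nu,\qquad D=O(k^2),\qquad L=O(k^{13}).
\]
All deterministic error terms below are uniform on $\mathcal T$.

Let $\gamma_0:=|\gamma_G|+|\gamma_H|$. Within a block, $\Sigma=\gamma_EI+X\Gamma X'$, where $X$ is the incidence matrix of units and cells and
\[
\Gamma=\frac{\gamma_M}{k}I\otimes I+\frac{\gamma_G}{k^2}I\otimes J+\frac{\gamma_H}{k^2}J\otimes I+\frac{\gamma_0}{k^3}J\otimes J .
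\]
Here $J$ denotes a matrix of ones. Let $X_0$ be $X$ with its orthogonal columns scaled to unit length. Since $\|\Gamma\|=O(1/k)$ and cells have $(1+o(1))k/p$ units, $\Sigma$ is within $o(1)$ of $\gamma_EI+X_0(k\Gamma/p)X_0'$ in operator norm. The four terms of $\Gamma$ commute. Each eigenvalue of $\Sigma$ is therefore within $o(1)$ of one of
\[
\gamma_E,\qquad\frac{s_r}{p},\qquad\frac{\gamma_G+q_Hs_r}{pq_H},\qquad\frac{\gamma_H+q_Gs_r}{pq_G},\qquad\frac{q_Gq_Hs_r+q_G\gamma_G+q_H\gamma_H+\gamma_0}{\pi}.
\]
All five are positive by compatibility. Thus, on $\mathcal T$ and for large $k$, the eigenvalues of $\Sigma$ and of its principal submatrices are bounded and bounded away from zero.

\medskip\noindent\emph{Step 2: the moments.}
Let $T_C^\circ$ be $T_C$ with $\zeta_i$ in place of $t_i=\zeta_i-\bar\zeta$. Since $\bar\zeta=O_P(\nu^{-1/2})$,
\[
|T_C^{1/2}-(T_C^\circ)^{1/2}|\le|\bar\zeta|\sqrt L/n=o_P(\nu^{-1/2}).
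\]
Given the counts, $T_C^\circ$ is a Gaussian quadratic form with variance at most $2\|\Sigma\|^2L/n^4=o(\nu^{-2})$. Its mean is found by summing \eqref{e:sigma} within the parts of $C$. For example, the mean of $nT_G^\circ$ is $\gamma_E+\gamma_M/p+\gamma_G/(pq_H)+o(1)$. It follows that
\[
\nu(T_G,T_H,T_M,T_E)\pto\big(q_G(\gamma_G+q_Hs_r),\ q_H(\gamma_H+q_Gs_r),\ q_Gq_Hs_r,\ \pi\gamma_E\big).
\]
By \eqref{e:theta}, $\nu\theta_C\pto\gamma_C$ for each type. Because $\eta_i=R_it_i/\pi$, we have $V_E=T_E/\pi$, and the three identities of Corollary \ref{c:indep} hold under any assignment mechanism. With $b:=\gamma_M+\gamma_E$, this gives $\nu V_M\pto b$, $\nu V_{CGM}\pto\gamma_G+\gamma_H+b$, and $\nu v\pto\sigma^2(r)$, where
\begin{equation}\label{e:sig}
\begin{split}
\sigma^2(r)&:=\gamma_G+\gamma_H+b-(q_G\gamma_G+q_H\gamma_H+q_Gq_Hs_r)\\
&\phantom{:}=(1-q_G)\gamma_G+(1-q_H)\gamma_H+(1-q_Gq_H)\gamma_M+(1-\pi)\gamma_E .
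\end{split}
\end{equation}
All four limits of $\nu T_C$ are positive and $r\ne(1,1,1)$, so $\sigma^2(r)>0$ by Lemma \ref{l:decomp}. Gaussian tail bounds give $K\le k$ with probability tending to one, and then $\nu\delta=O(k^{-1/2})$. This proves (a).

The correction $\Delta$ is homogeneous of degree one, and continuous where $V_M>0$. Hence $\nu V^*\pto\sigma_*^2:=\gamma_G+\gamma_H+b+\Delta_\gamma$, where $\Delta_\gamma$ is its value at $(\gamma_G,\gamma_H,\gamma_M,b)$. By Theorem \ref{t:bound}, $\sigma_*^2\ge\sigma^2(r)>0$.

\medskip\noindent\emph{Step 3: compatible rates are indistinguishable.}
Whatever the rates, the sample from a block crosses two independent Poisson$(k)$ numbers of clusters, with independent Poisson$(k)$ cell sizes. Given all counts and sampling indicators in $\mathcal T$, the sampled $\zeta_i$ are centered normal with covariance \eqref{e:sigma}, which depends only on the layout of the sample. The sampled treatments are conditionally independent of $\zeta$, and their law also depends only on that layout. So if $r$ and $r'$ are both compatible with $\gamma$, we can couple the two experiments to have the same sample layout, and the same data whenever $\mathcal T$ holds in both. The total variation distance between the two laws of the data therefore tends to zero.

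\medskip\noindent\emph{Step 4: the least favorable rates.}
We show that $\sigma^2(r')$ comes arbitrarily close to $\sigma_*^2$ over compatible $r'$. By \eqref{e:sig}, it suffices to make $q_G'\gamma_G+q_H'\gamma_H+q_G'q_H's_{r'}$ approach $-\Delta_\gamma$. Compatibility of $r$ implies $b>\max(0,-\gamma_G,-\gamma_H,\gamma_M)$.
\begin{itemize}
\item If $\gamma_G,\gamma_H\ge0$, take $r'=(q,q,1)$ with $q\downarrow0$. The limit is $0$.
\item If $\gamma_G\ge0>\gamma_H$, take $r'=(q,1,1)$ with $q\downarrow-\gamma_H/b$. The limit is $-\gamma_G\gamma_H/b$. The reverse case is symmetric.
\item If both are negative, let $s_*:=\max(-\gamma_G,-\gamma_H,\gamma_M)$ and fix $s\in(s_*,b)$. Take $p'=(s-\gamma_M)/\gamma_E$, so that $s_{r'}=s$, and let $q_G'\downarrow-\gamma_H/s$ and $q_H'\downarrow-\gamma_G/s$. The limit is $-\gamma_G\gamma_H/s$. Then let $s\downarrow s_*$.
\end{itemize}
In each case the rates lie in $(0,1]^3$, differ from $(1,1,1)$, and are compatible with $\gamma$.

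Put $\sigma_0^2:=(1-c/2)\sigma_*^2$, and fix compatible $r'$ with $\sigma^2:=\sigma^2(r')>\sigma_0^2$. If $\hat V$ is conservative, then $P_{r'}(\nu\hat V\ge\sigma_0^2)\to1$. By Step 3, the same holds under $P_r$. This proves (b).

\medskip\noindent\emph{Step 5: intervals.}
Suppose a valid interval $I$ contradicts (c). Its length $|I|$ is then at most $2z\sigma_0/\sqrt\nu$ with probability tending to one under $P_r$, and hence under $P_{r'}$. From now on all rates refer to $r'$, and their primes are dropped.

Fix $\Lambda>0$. Let $Q$ be the law obtained from $P_{r'}$ by adding one independent variable $\omega\sim N(0,\Lambda/\nu)$ to every $\zeta_i$. This leaves $t_i$ and $v$ unchanged, and $K\le k$ still holds with probability tending to one. Validity therefore gives $\liminf Q(\tau\in I)\ge1-\alpha$.

Let $\Sigma_{\mathcal S}$ be the submatrix of $\Sigma$ for the sampled units. Given $\omega$, and counts and sampling indicators in $\mathcal T$, the likelihood ratio of the shifted to the unshifted sample has second moment $\exp(\omega^2\mathbf 1'\Sigma_{\mathcal S}^{-1}\mathbf 1)\le\exp(C_0\nu\omega^2)$ for a constant $C_0$. For any event $\mathcal A$ determined by the data and any $x>0$, the Cauchy--Schwarz inequality gives
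\[
Q(\mathcal A)\le e^{C_0x/2}P_{r'}(\mathcal A)^{1/2}+Q(\nu\omega^2>x)+o(1).
\]
Letting $k\to\infty$ and then $x\to\infty$ shows that $Q(|I|\le2z\sigma_0/\sqrt\nu)\to1$.

Now condition on all counts, sampling indicators and treatments, and on the shifted effects of the sampled units. These determine the data. The estimand is the sample mean of the shifted effects minus $a'\zeta$, where $a_i:=R_i/N-1/n$. On $\mathcal T$, it is thus conditionally normal with variance
\[
a'\Sigma a-\kappa'\Omega^{-1}\kappa,\qquad\Omega:=\Sigma_{\mathcal S}+\frac{\Lambda}{\nu}\mathbf 1\mathbf 1',
\]
where $\kappa$ is the restriction of $\Sigma a$ to the sample.

On $\mathcal T$, $\nu a_j=R_j-\pi+o(1)$. The sum of $\nu a_j$ is $k(S_gS_h-q_Gq_H+o(1))$ over a cell, $k^2(S_g-q_G+o(1))$ over a $G$ cluster, $k^2(S_h-q_H+o(1))$ over an $H$ cluster, and $o(k^3)$ over a block. Hence, uniformly in $i$,
\[
\nu(\Sigma a)_i=\gamma_E(R_i-\pi)+\gamma_M(S_{g_i}S_{h_i}-q_Gq_H)+\gamma_G(S_{g_i}-q_G)+\gamma_H(S_{h_i}-q_H)+o(1).
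\]
By \eqref{e:sig}, this is $\sigma^2+o(1)$ for every sampled unit, while its population average is $o(1)$. So $\nu a'\Sigma a=\sigma^2+o(1)$, and $\nu\kappa=\sigma^2\mathbf 1+d$ with $\|d\|^2=o(\nu)$. Since $\mathbf 1'\Omega^{-1}\mathbf 1\le\nu/\Lambda$ and $\|\Omega^{-1}\|=O(1)$,
\[
\nu\,\kappa'\Omega^{-1}\kappa\le2\sigma^4/\Lambda+o(1).
\]
The conditional variance of $\tau$ is therefore at least $(\sigma^2-2\sigma^4/\Lambda-o(1))/\nu$. Choose $\Lambda$ so that $\sigma^2-2\sigma^4/\Lambda>\sigma_0^2$. Among intervals of a given length, the one centered at the mean has the largest normal probability, so
\[
\limsup Q(\tau\in I)\le2\Phi\Big(\frac{z\sigma_0}{\sqrt{\sigma^2-2\sigma^4/\Lambda}}\Big)-1<1-\alpha .
\]
This contradiction proves (c).
\end{proof}

\end{document}
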